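# Query Strategies for Evading Convex Classes from Typical Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who can query a classifier would like to change a flagged instance as little as possible so that it passes. When the flagged class is convex, Nelson et al. (2010) showed that this takes polynomially many queries under $\ell_1$ cost, but exponentially many in the worst case under every $\ell_p$ cost with $p>1$. We show that no bounded convex class is hard for more than a small share of its own instances. Under Euclidean cost in dimension $D$, one algorithm comes within a factor $1+\epsilon$ of the minimal cost for all but a $\delta$ fraction of the class. It uses $\tilde O(D/\sqrt\delta)$ queries, with polylogarithmic dependence on $1/\epsilon$, and neither exponent can be improved. Under every other $\ell_p$ cost, including $\ell_\infty$, polynomially many queries suffice for fixed $\epsilon$ and $\delta$. We assume nothing about the smoothness of the boundary or its number of faces.

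**Keywords:** Query Algorithms, Evasion, Average-Case Analysis, Convex Geometry

## 1. Introduction

A deployed detector reveals one bit about itself each time it accepts or rejects an input. A spammer can use these bits to look for a version of a blocked message that gets through and differs little from the original. The number of queries this takes measures how much the defender gains by keeping the detector secret.

Lowd and Meek (2005) formalized this problem for linear classifiers, and Nelson et al. (2010) extended it to classifiers for which one class is convex. A convex negative class leads to convex optimization. A convex positive class leads to a non-convex problem: find the boundary point nearest to a given interior point. Nelson et al. solved it for $\ell_1$ cost. For every $p>1$ they proved that even a fixed, small accuracy requires exponentially many queries. This suggests that secrecy can protect a convex detector under the two most widely used costs, $\ell_2$ and $\ell_\infty$.

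In those lower bounds, the classifier is built around one target, which sits at the center of a cost ball. A defender has to protect many targets with a single classifier. We ask how much of a convex class can be hard at once.

Very little of it can. For every $\ell_p$ cost, fixed accuracy takes polynomially many queries on 99% of any bounded convex class. For $\ell_2$ cost we obtain an inverse-square law: up to logarithmic factors, the targets that withstand $Q$ queries make up at most a $D^2/Q^2$ fraction of the class. The exponent of $Q$ is tight.

The rest of this section discusses earlier work, and Section 2 sets up the problem. Section 3 gives the algorithm and the lower bound for $\ell_2$ cost. Section 4 treats general $\ell_p$ costs, and Section 5 lists what remains open. The longer proofs are in the appendices.

### 1.1 Related Work

The closest work is that of Nelson et al. (2010). We keep their query model and give up a $\delta$ fraction of the targets. This yields three gains.

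- Near-optimal evasion of a convex positive class becomes polynomial for all $1<p\le\infty$, for fixed $\epsilon$ and $\delta$.
- For $p=2$ and constant $\delta$, the query count is, up to logarithmic factors, the one needed for a linear classifier.
- For $p=2$, one tight bound in $\delta$ connects the polynomial regime to the exponential one.

Randomization alone cannot give such results. Brieden et al. (2001) showed that polynomially many oracle calls approximate the Euclidean radii of a convex body only to a factor of order $\sqrt{D/\log D}$.

Other positive results restrict the body or change the benchmark. Bhattacharyya et al. (2023) approximate polytopes with few vertices from random directions, which by polarity concerns classes with few facets. Chen et al. (2020) prove convergence of a label-only attack to a stationary point, under smoothness assumptions. Etesami et al. (2020) and Beigi et al. (2025) attack arbitrary classifiers from random targets. Their costs match a concentration-of-measure bound, which can far exceed the minimal cost for the classifier at hand. To our knowledge, no earlier result gives near-optimal evasion of arbitrary convex classes from typical targets.

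Several of our tools are borrowed. We estimate gradients as in Lee et al. (2018). Our Euclidean search follows the "go with the winners" idea of Aldous and Vazirani (1994). It is related to tempering for Gaussian mixtures (Ge et al., 2018), and its analysis uses a weighted second moment on a tree (Lyons, 1990). For general $p$ we combine Maurey's random sparsification (Pisier, 1981) with time reversal in the manner of Lyons and Zheng (1988). The auxiliary walk there takes shorter steps near the boundary, like the walks of Narayanan et al. (2023).

## 2. Problem Setup

The feature space is $\mathbb R^D$, with coordinate vectors $e_j$ and Euclidean norm $|\cdot|$. The positive class $K$ is a bounded convex set of volume $V>0$. A *membership query* reveals whether a chosen point lies in $K$. The adversary's *target* is a point $x$ in the interior of $K$. We write $g$ for a standard Gaussian vector and take $0<\epsilon,\delta\le1/2$ throughout.

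### 2.1 Adversarial Cost

The cost of an instance $y$ is $\|y-x\|_p$, where $1<p\le\infty$ and $1/p+1/q=1$. Weighted costs reduce to this case by rescaling the features, which preserves convexity and ratios of volumes. The *minimal adversarial cost* is
$$d(x)=\inf_{y\notin K}\|y-x\|_p .$$
An *$\epsilon$-IMAC* (approximate instance of minimal adversarial cost) is a negative instance of cost at most $(1+\epsilon)d(x)$.

As in Nelson et al., the adversary starts with a negative instance of cost $C^-$ and a lower bound $0<C^+\le d(x)$. We put $L_0=\log_2\log_2(4C^-/C^+)$. Nothing else about $K$ is given.

### 2.2 Search Terminology

The *gauge* and the *polar body* of $K$ at $x$ are
$$h_x(v)=\inf\{\lambda>0:x+v/\lambda\in K\},\qquad P_x=\{b:\langle b,y-x\rangle\le1\text{ for all }y\in K\}.$$
The ray $x+sv$ leaves $K$ at $s=1/h_x(v)$, so binary search evaluates $h_x$. By convex duality,
$$h_x(v)=\max_{b\in P_x}\langle b,v\rangle,\qquad \max_{b\in P_x}\|b\|_q=1/d(x).\tag{1}$$
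Thus the adversary needs a nearly longest vector of $P_x$. The gradients of $h_x$ lie in $P_x$, and $D+1$ binary searches estimate one of them.

**Lemma 1.** *Let $h$ be convex with $|\partial_jh|\le1/s_j$. Let $y$ be a random point with a density. Suppose that, for each $j$, translation by $\rho s_je_j$ moves its law by at most $A\rho$ in total variation. Let $\hat a_j$ be the forward difference quotient at $y$ with step $\rho s_j$, computed from values with error at most $\rho^2$. Then*
$$\mathbb E\sum_j s_j|\hat a_j-\partial_jh(y)|\le2D(A+1)\rho .$$

**Proof.** The exact quotient lies between $\partial_jh(y)$ and $\partial_jh(y+\rho s_je_j)$. The expectations of these two differ by at most $2A\rho/s_j$. The errors in the values add at most $2\rho/s_j$. ∎

### 2.3 Evasion from Typical Targets

> An algorithm *$(\epsilon,\delta)$-evades* if, for every $K$, there is a set of targets of volume at least $(1-\delta)V$ on each of which it outputs an $\epsilon$-IMAC with probability at least $2/3$.

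Repetition raises the success probability. If targets are drawn from any density bounded by $M/V$, the exceptional set has probability at most $M\delta$. Below, probabilities over $x$ refer to the uniform distribution on $K$.

The analysis uses the signed distance $F$, which equals $-d$ inside $K$ and the $\ell_p$ distance to $K$ outside. It is convex, being the maximum of the signed distances to the supporting hyperplanes. Let $n$ be the Euclidean outer unit normal, and put
$$\kappa=\frac1V\int_{\partial K}\|n\|_q\,dS .$$

**Lemma 2.** *For $s\ge0$ we have $\Pr[d(x)\le s]\le\kappa s$, $\ \Pr[d(x)\ge s]\le e^{-\kappa s}$, and $\operatorname{vol}\{F\le s\}\le Ve^{\kappa s}$.*

**Proof.** Let $v(s)=\operatorname{vol}\{F\le s\}$. By the coarea formula, $v'(s)=\int_{F=s}\|n\|_q\,dS$. This is $D$ times a mixed volume of $\{F\le s\}$ with the $\ell_p$ ball, so it is continuous and nondecreasing for $s>\min F$ (Schneider, 2014, Chapter 5). Since $v'(0)=\kappa V$, the first claim follows. By the Brunn–Minkowski inequality $\ln v$ is concave. Hence $v(s)\le Ve^{\kappa s}$ for all real $s$, which gives the other two claims. ∎

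## 3. Evasion under $\ell_2$ Cost

In this section $p=2$. We measure the difficulty of a target by
$$Z_x(\beta)=\mathbb E\exp\big(\beta\,d(x)\,h_x(g)-\beta^2/2\big).$$
For a single halfspace, $Z_x\le2$. In general $Z_x(\beta)$ acts as a soft count of the parts of the boundary that compete with the nearest one, at angular resolution $1/\beta$. We first give an algorithm whose cost is proportional to this count. We then show that the count is small for most $x$.

### 3.1 Branching Search

The search tests a cost $C$ by looking for a gradient of $h=Ch_x$ whose length is nearly $1$. It keeps a population of directions, each of which drifts along its own gradient under Gaussian noise. A direction has more offspring when its gradient improves on that of its parent.

> **Algorithm 1.** BRANCH$(C,\alpha,N)$
>
> 1. Put $N'=5N$ and $\gamma=1/(8\ln N')$. Let $t_0=0$, $t_\ell=(1+\gamma)^{\ell-1}$ for $\ell\ge1$, and $\Delta_\ell=t_{\ell+1}-t_\ell$. Let $T=t_n$ be the first of these times that is at least $4\ln(2N')/\alpha$.
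> 2. A node has a level $\ell$, a position $y$ and an inherited vector $b$. Create $1000n$ roots with $\ell=0$ and $y=b=0$.
> 3. Visit the nodes one at a time. Give up when none remain, or after $30000n^2N'$ non-root nodes. At each node:
>    - Let $a$ be the estimate of $\nabla h(y)$ from Lemma 1. At a root, let $a=0$.
>    - If $|a|\ge1-2\alpha$, **query** $x+\frac{C}{1-4\alpha}\frac a{|a|}$ and **stop**.
>    - Otherwise, if $\ell<n$, create a Poisson number of children with mean $\exp\big(\langle a-b,y\rangle-\Delta_\ell(1-|a|^2)/2\big)$. Each has level $\ell+1$, inherits $a$, and has position $y+\Delta_\ell a+\sqrt{\Delta_\ell}\,g$ with a fresh $g$.

The full search calls BRANCH on a short grid of costs $C$, keeps the cheapest negative instance, halves $\alpha$, and repeats.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $N\ge1$, and suppose $Z_x(\beta)\le N$ for $0\le\beta\le c_0\sqrt{\ln(2N)/\epsilon}$. Then branching search finds an $\epsilon$-IMAC with probability at least $2/3$, using $O(DL_0)+DN\operatorname{polylog}(DN/\epsilon)$ queries.*

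The proof is in Appendix A.

### 3.2 The Volume of the Hard Targets

Suppose for a moment that the boundary is smooth, with a unique, nondegenerate nearest point at which the principal curvatures are $k_i$. Laplace's method gives $Z_x(\beta)\to\prod_i(1-d(x)k_i)^{-1/2}$, the correction factor of Breitung (1984). The square of this factor is the rate at which volume expands when targets are pushed to the boundary. Hard targets therefore need a great deal of room, and there cannot be many of them. The next lemma proves this at every resolution, with no regularity assumption.

**Lemma 4.** *Let $S=\{x:\ \delta/4\le\kappa d(x)\le\ln(4/\delta)\}$ and $\beta_*\ge1$. Then*
$$\frac1V\int_S\ \sup_{0\le\beta\le\beta_*}Z_x(\beta)^2\,dx=O\big(\ln^4(4/\delta)\,\ln^3(2\beta_*)\big).$$

The implied constant is absolute. The proof is in Appendix B.

**Theorem 5.** *Under $\ell_2$ cost, branching search $(\epsilon,\delta)$-evades with a number of queries at most*
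$$O(DL_0)+\frac{D}{\sqrt\delta}\operatorname{polylog}\frac D{\epsilon\delta}.$$

**Proof.** Take $N=c\,\delta^{-1/2}\ln^4(4/(\epsilon\delta))$ and $\beta_*=c_0\sqrt{\ln(2N)/\epsilon}$. By Lemma 2, $\Pr[x\notin S]\le\delta/2$. If the constant $c$ is large, Lemma 4 and Markov's inequality show that the targets in $S$ with $\sup_{\beta\le\beta_*}Z_x(\beta)>N$ have probability at most $\delta/2$. Theorem 3 applies to all the others. ∎

### 3.3 Lower Bound

Neither exponent in Theorem 5 can be lowered.

**Theorem 6.** *Let $2^{-D}\le\delta\le1/16$ and $\epsilon\le1/(2\log_2^2(1/\delta))$. Every randomized algorithm that $(\epsilon,\delta)$-evades under $\ell_2$ cost makes $\Omega(D+\delta^{-1/2})$ queries in the worst case.*

The proof is in Appendix C. The bounds of Theorems 5 and 6 are polynomially related over this whole range. At $\delta=2^{-D}$ and $\epsilon=1/(2D^2)$, both are $2^{D/2}$ up to polynomial factors.

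## 4. General $\ell_p$ Costs

Gaussian noise suits $\ell_2$ cost because it treats all normals of equal length alike. Under $\ell_\infty$ cost, noise strong enough to reveal a face with a dense normal can be swamped by faces with sparse normals. We therefore use sparse directions, scaled to the space available along each axis.

For $e\in\{\pm e_1,\dots,\pm e_D\}$ let $r_e(x)=1/h_x(e)$, a concave function of $x$. The *room* along feature $j$ is $r_j=\min(r_{e_j},r_{-e_j})$. We have
$$|b_j|\le1/r_j\quad\text{for }b\in P_x,\qquad\qquad d\le\min_jr_j\le Dd .\tag{2}$$

### 4.1 Sparse-Ray Search

> **Algorithm 2.** SPARSE-RAY$(\epsilon,k)$
>
> 1. Put $L=100/\epsilon$. By binary search on the exponent, find numbers $\hat r_j$ between $\frac12\min(r_j,DLC^-)$ and $\min(r_j,DLC^-)$.
> 2. Repeat $\lceil3e^k\rceil$ times:
>    - Let $w$ be a sum of Poisson$(k)$ independent terms $\rho e_j$. In each term, $j$ has probability proportional to $\hat r_j^{-q}$ and $\rho$ is uniform on $[-\hat r_j,\hat r_j]$. Skip the trial if there are more than $10k$ terms.
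>    - Let $\zeta$ be uniform on $\prod_j[-\hat r_j/D,\hat r_j/D]$. Compute an estimate $\hat a$ of $\nabla h_x(w+\zeta)$ by Lemma 1.
>    - Choose $v$ with $\|v\|_p=1$ and $\langle\hat a,v\rangle=\|\hat a\|_q$. Search along $v$ for the boundary, to a factor $1+\epsilon/2$, among costs between $\min_j\hat r_j/D$ and $4\min_j\hat r_j$.
> 3. **Return** the cheapest negative instance found.

**Theorem 7.** *For every $1<p\le\infty$ there is a constant $c_p$ such that, with a suitable $k$, Algorithm 2 $(\epsilon,\delta)$-evades under $\ell_p$ cost. The number of queries is at most*
$$O(DL_0)+D\ln(2D)\exp\big((\epsilon\delta)^{-c_p}\big)\quad\text{if }p<\infty,$$
$$O(DL_0)+(2D)^{(\epsilon\delta)^{-c_\infty}}\quad\text{if }p=\infty .$$

For fixed $\epsilon$ and $\delta$, this is nearly linear in $D$ for each finite $p$ and polynomial for $p=\infty$.

The proof is in Appendix D, and its idea is as follows. With probability at least $e^{-k}$, a trial draws a sparse random vector whose mean is a large multiple of the optimal modification. Its deviation from that mean is large in $\ell_p$. At a typical target, however, the deviation is small in the gauge of $K$. The ray then meets the boundary at a tangent plane that is nearly as close to $x$ as the best one.

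### 4.2 Bounding the Rooms

The value of $k$ depends on how many features have little room. For $t>0$ put
$$\omega_e(x)=(t/r_e(x))^q,\qquad\Lambda(x)=\sum_e\omega_e(x),$$
and let $b_e(x)\in P_x$ attain the maximum defining $h_x(e)$ in (1).

**Lemma 8.** *If $p<\infty$, then $\mathbb E[\Lambda;\,d\ge t]\le t\kappa/(q-1)$. If $p=\infty$, then*
$$\mathbb E[\Lambda;\,d\ge t]\le2+t\kappa\ln D,\qquad \mathbb E\Big[\sum_e\omega_e\sqrt{t\|b_e\|_1};\ d\ge t\Big]\le2t\kappa .$$

**Proof.** Fix $e$ and write $x=y-re$, where $y\in\partial K$ has a normal $n$ with $\langle n,e\rangle>0$. Then $dx=\langle n,e\rangle\,dS\,dr$ and $r_e=r$. Almost everywhere, $b_e=n/(r\langle n,e\rangle)$. Put $\alpha=\langle n,e\rangle/\|n\|_q\le1$. By (1), $d\ge t$ forces $r\ge t/\alpha$.

For $q>1$ we have $\int_{t/\alpha}^\infty(t/r)^q\,dr=t\alpha^{q-1}/(q-1)$. Also $\sum_e\langle n,e\rangle_+\alpha^{q-1}=\|n\|_q$. This gives the first bound.

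For $q=1$ we use $\sum_e\langle n,e\rangle_+=\|n\|_1$. Terms with $r>Dt$ contribute at most $2$ to $\Lambda$, and $\int_t^{Dt}(t/r)\,dr=t\ln D$. Finally, $\int_{t/\alpha}^\infty(t/r)\sqrt{t/(\alpha r)}\,dr=2t$. ∎

## 5. Conclusions and Future Work

The exponential hardness of evading a convex positive class is confined to a small part of the class, for every $\ell_p$ cost with $p>1$. Under Euclidean cost, a defender who wants a set of targets to withstand $Q$ queries must flag a region about $(Q/D)^2$ times as large, up to logarithmic factors. Secrecy thus offers little protection to a convex detector that encloses its malicious instances tightly.

The guarantees have two limits. First, they concern volume. Most of the volume of a high-dimensional body lies near its boundary, and real targets may be concentrated deep inside it. Theorems 5 and 6 quantify what such concentration gains for the defender. Second, for $p\ne2$ the bound is exponential in a power of $1/(\epsilon\delta)$.

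Several questions remain. Is there a fully polynomial algorithm for $\ell_\infty$? Does Theorem 7 hold for every norm? Is the Euclidean complexity closer to $D+\delta^{-1/2}$ or to $D\delta^{-1/2}$?

## References

D. Aldous and U. Vazirani. "Go with the winners" algorithms. *FOCS*, 1994.

S. Beigi, O. Etesami, M. Mahmoody, and A. Najafi. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.

C. Bhattacharyya, R. Kannan, and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

K. Breitung. Asymptotic approximations for multinormal integrals. *Journal of Engineering Mechanics*, 110, 1984.

A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.

J. Chen, M. I. Jordan, and M. J. Wainwright. HopSkipJumpAttack: A query-efficient decision-based attack. *IEEE Symposium on Security and Privacy*, 2020.

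O. Etesami, S. Mahloujifar, and M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

R. Ge, H. Lee, and A. Risteski. Beyond log-concavity: Provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.

Y. T. Lee, A. Sidford, and S. S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

D. Lowd and C. Meek. Adversarial learning. *KDD*, 2005.

R. Lyons. Random walks and percolation on trees. *Annals of Probability*, 18, 1990.

T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158, 1988.

H. Narayanan, A. Rajaraman, and P. Srivastava. Sampling from convex sets with a cold start using multiscale decompositions. *STOC*, 2023.

B. Nelson, B. I. P. Rubinstein, L. Huang, A. D. Joseph, S. J. Lee, S. Rao, and J. D. Tygar. Query strategies for evading convex-inducing classifiers. arXiv:1007.0484, 2010. Also *JMLR*, 13, 2012.

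G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

## Appendix A. Proof of Theorem 3

Write $d=d(x)$. The main step is the following claim.

> If $\epsilon/20\le\alpha\le1/8$ and $d\le C\le(1+1/T)d$, then with probability at least $1/2$ BRANCH finds a negative instance of cost at most $(1+10\alpha)d$.

Let $R=C/d$ and $P=CP_x$. The convex set $P$ contains $0$ and has maximal norm $R\ge1$, so it contains a unit vector $u$. Let $a(y)$ be a measurable choice of maximizer of $\langle\cdot,y\rangle$ over $P$. Let $B_t$ be a Brownian motion, with no drift under $\mathbb E_0$ and with drift $u$ under $\mathbb E_u$. If $c_0$ is large enough, then for $t\le T$,
$$\mathbb E_u\,e^{h(B_t)-\langle u,B_t\rangle}=\mathbb E_0\,e^{h(B_t)-t/2}=Z_x(R\sqrt t)\,e^{t(R^2-1)/2}\le N'.\tag{3}$$

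**Gradients along the drift $u$.** Let $\phi(a)=1-\langle a,u\rangle$. Write $B_t=tu+\sqrt t\,g$ and $a=a(B_t)$. Since $\langle a-u,B_t\rangle\ge0$, we have $\sqrt t\langle a-u,g\rangle\ge t\phi(a)$. The point $y'=tu/4+\sqrt t\,g/2$ has the law of $B_{t/4}$, and
$$h(y')-\langle u,y'\rangle\ge\langle a-u,y'\rangle\ge t\phi(a)/4 .$$
So (3) gives
$$\mathbb E_u\,e^{t\phi(a(B_t))/4}\le N'.\tag{4}$$

**The ideal process.** Call $y$ *regular* if the gradient estimate at $y$ is within $1/(T+|y|)$ of $a(y)$. Let $\tilde a(y)$ be the estimate at regular points and $a(y)$ elsewhere. We first analyze the process that uses $\tilde a$, has no budget, and explores every node. A node is *successful* if $|\tilde a|\ge1-2\alpha$, and successful nodes have no children. Likewise, call a path $(B_{t_i})$ *alive* at level $\ell$ if it has no success at an earlier level.

Give a node $(\ell,y,b)$ the two weights
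$$w=e^{\langle b,y\rangle-t_\ell/2},\qquad m=e^{\langle u,y\rangle-t_\ell/2}.$$
Multiplying the Poisson mean by the density of a child's position shows that the children have intensity $(w'/w)\,\varphi_{\Delta_\ell}(y'-y)\,dy'$. Here $w'$ is the child's weight and $\varphi_\Delta$ is the $N(0,\Delta I)$ density. These factors telescope. Hence, for one root and any nonnegative function $\Psi$ of the ancestral path,
$$\mathbb E\sum_{\text{level }\ell}\Psi=\mathbb E_0[w\Psi;\text{ alive}]=\mathbb E_u[(w/m)\Psi;\text{ alive}].\tag{5}$$

**Size.** A parent has $|\tilde a|\le1$. By (5) and (3), the expected number of nodes at level $\ell+1$ is at most
$$\mathbb E_0\,e^{\langle\tilde a,B_{t_\ell}\rangle-t_\ell/2}\le eN'.$$
So the $1000n$ trees exceed the budget with probability at most $e/30<0.1$.

**Success.** Let $X$ be the sum of $m/w$ over the successful nodes of one tree. By (5), $\mathbb EX$ is the probability under drift $u$ that the path succeeds at some level. By (4), $\phi(a(B_T))\le\alpha$ with probability at least $1/2$. In that case $|\tilde a(B_T)|\ge1-\alpha-1/T\ge1-2\alpha$. Thus $\mathbb EX\ge1/2$.

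The same identity, started at any node, shows that the expected contribution of its subtree is at most its own $m/w$. A compound Poisson sum has variance equal to its rate times the second moment of one term. Applying this at each level gives
$$\operatorname{Var}X\le\mathbb E\sum_{\text{non-roots}}(m/w)^2=\sum_{\ell=0}^{n-1}\mathbb E_u\big[e^{\langle u-\tilde a,B_{t_{\ell+1}}\rangle};\text{ alive at level }\ell+1\big],$$
where $\tilde a$ is the vector at level $\ell$.

The term $\ell=0$ equals $e^{3/2}$. For $\ell\ge1$, condition on the path up to $y=B_{t_\ell}$. Since $|\tilde a|\le1$, we have $|u-\tilde a|^2/2\le\phi(\tilde a)$. Also $\langle u-\tilde a,y\rangle\le1$ and $\Delta_\ell=\gamma t_\ell$. The conditional expectation is therefore
$$\exp\Big(\langle u-\tilde a,y\rangle+\Delta_\ell\phi(\tilde a)+\tfrac12\Delta_\ell|u-\tilde a|^2\Big)\le\exp\big(2+2\gamma t_\ell\,\phi(a(y))\big).$$
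By (4) and Jensen's inequality, its mean is at most $e^2(N')^{8\gamma}=e^3$. So $\operatorname{Var}X\le e^3n$. By Chebyshev's inequality, all the trees fail with probability at most $4e^3/1000<0.1$.

**Precision.** The real and ideal processes agree until an irregular point is visited. By Markov's inequality, with probability at least $0.95$ all Gaussian increments within the budget have norm $\operatorname{poly}(DN/\epsilon)$. The same then holds for all visited positions.

Given the past, each position is Gaussian with covariance at least $\gamma I$. Apply Lemma 1 with $s_j=1/2$, $A=\gamma^{-1/2}$ and $\rho=1/\operatorname{poly}(DN/\epsilon)$. By Markov's inequality and a union bound, every visited point is regular with probability at least $0.9$. Since $h(y)\le2|y|$, each node costs $O(D\log(DN/\epsilon))$ queries. We impose this limit in every call.

At a successful regular node, $v=\tilde a/|\tilde a|$ satisfies $h(v)\ge1-3\alpha$. The final query is then negative, and its cost is at most $d(1+\alpha)/(1-4\alpha)\le(1+10\alpha)d$. This proves the claim.

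**The outer loop.** Let $\bar C$ be the cost of the best known negative instance. By (1), some axis leaves $K$ within distance $\sqrt D\,d$. So $O(DL_0)$ queries along the axes achieve $\bar C\le2\sqrt D\,d$.

Run phases $\alpha=1/8,1/16,\dots$, ending with the first $\alpha\le\epsilon/10$. In each phase try the costs $\bar C(1+1/T)^{-i}$ for $i\ge0$, with $\bar C$ fixed at the start of the phase. Go down to $\bar C/(2\sqrt D)$ in the first phase and to $\bar C/(1+20\alpha)$ in later ones. If the earlier phases succeeded, one of these $O(\log(2N)\log(2D))$ costs satisfies the hypothesis of the claim. Repeating each call $O(\log(2/\epsilon))$ times makes all phases succeed with probability at least $2/3$. Since $n=O(\log(2N)\log T)$, the query bound follows. ∎

## Appendix B. Proof of Lemma 4

For $\lambda,s>0$ define
$$W_s(x)=\mathbb E\exp\Big(\frac{\lambda\,(F(x+\sqrt s\,g)-F(x))-\lambda^2/2}{s}\Big),\qquad W^*(x)=\sup_{\lambda^2/\beta_*^2\le s\le\lambda^2}W_s(x).$$
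These quantities involve a single function $F$ for all targets, which lets us integrate over $x$. Let $B$ be the Euclidean unit ball.

**Lemma 9.** *For every Borel set $A$, $\ \int_AW^*(x)^2\,dx\le2(1+2\log_2\beta_*)\operatorname{vol}(A+\lambda B)$.*

**Proof.** Let
$$\mathcal E(y)=|y-x|^2/2-\lambda(F(y)-F(x))+\lambda^2/2 .$$
This is nonnegative because $F$ is 1-Lipschitz, and $W_s=(2\pi s)^{-D/2}\int e^{-\mathcal E/s}\,dy$. Let $\mu$ be the probability density proportional to $e^{-\mathcal E/s}$. Write $\bar y_s(x)$ for its mean, and put $J_s(x)=\det(\operatorname{Cov}(\mu)/s)$.

Differentiating in $s$ gives
$$\frac{\partial}{\partial s}(s\ln W_s)=\ln W_s-\frac D2+\frac{\mathbb E_\mu\mathcal E}s=-\int\mu\ln\mu-\frac D2\ln(2\pi es)\le\frac12\ln J_s .$$
The inequality holds because the Gaussian maximizes entropy for a given covariance. Since $\mathcal E\ge0$, we have $\limsup_{s\to0}s\ln W_s\le0$. Integrating and applying Jensen's inequality,
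$$W_s(x)^2\le\frac1s\int_0^sJ_{s'}(x)\,ds'.\tag{6}$$

The derivative of the map $x\mapsto\bar y_s(x)$ is the positive definite matrix $\operatorname{Cov}(\mu)/s$. So this map is injective, with Jacobian $J_s$. Integration by parts gives $\bar y_s(x)-x=\lambda\,\mathbb E_\mu\nabla F$, which has norm at most $\lambda$. Therefore $\int_AJ_s\,dx\le\operatorname{vol}(A+\lambda B)$ for every $s$.

Cover the range of $s$ by at most $1+2\log_2\beta_*$ intervals $[s_i/2,s_i]$. On each of them, (6) is at most $(2/s_i)\int_0^{s_i}J_{s'}\,ds'$. Summing over $i$ and integrating over $A$ completes the proof. ∎

**Proof of Lemma 4.** Put $\xi=1/\ln(4/\delta)$. Split $S$ into $O(\ln^2(4/\delta))$ sets $A$, each with a number $\lambda$ such that
$$(1+\xi)d(x)\le\lambda\le(1+\xi)^2d(x)\quad\text{on }A .$$
Then $A+\lambda B\subseteq\{F\le3/\kappa\}$, which has volume at most $e^3V$ by Lemma 2.

Fix $x\in A$ and let $H=d(x)h_x(g)\ge0$. For $1\le\beta\le\beta_*$ put $\sigma=\lambda/\beta$ and $\beta'=\beta/(1+\xi)$. The convex function $\tau\mapsto F(x+\tau g)$ rises from $-d$ at $\tau=0$ to $0$ at $\tau=d/H$.

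- If $H\ge\beta'$, then $\sigma\ge d/H$, so $F(x+\sigma g)-F(x)\ge\sigma H$. This event contributes at most $W_{\sigma^2}(x)$ to $Z_x(\beta)$.
- If $H<\beta'$, then $\beta H-\beta^2/2\le\beta'H-\beta'^2/2$.

Hence $Z_x(\beta)\le W^*(x)+Z_x(\beta/(1+\xi))$. For $\beta\le1$, the first case applied with $\beta=1$ gives $Z_x(\beta)\le\mathbb Ee^H\le e+e^{1/2}W^*(x)$. Iterating,
$$\sup_{\beta\le\beta_*}Z_x(\beta)\le e+\big(3+2\xi^{-1}\ln\beta_*\big)W^*(x).$$
Square this, apply Lemma 9, and sum over the sets $A$. ∎

## Appendix C. Proof of Lower Bounds

**The bound $\Omega(\delta^{-1/2})$.** Let $k=\lfloor\log_2(1/\delta)\rfloor-1$, so that $3\le k\le D$ and $\epsilon\le1/(2k^2)$. The measure of a cap of chordal radius $r$ on the unit sphere of $\mathbb R^k$ is
$$\operatorname{cap}(r)\propto\int_0^rs^{k-2}(1-s^2/4)^{(k-3)/2}\,ds .$$
For $r_1^2=1/k$ and $r_2^2=2(1-1/k)/k$, this gives
$$\frac{\operatorname{cap}(r_2)}{\operatorname{cap}(r_1)}\ge\Big(\frac{r_2}{r_1}\Big)^{k-1}\Big(1-\frac1{2k}\Big)^{k/2}\ge\frac{2^{k/2}}4 .$$

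Write $y'$ for the first $k$ coordinates of $y$. Let $K_0$ be the product of the unit ball of $\mathbb R^k$ with $[-10D,10D]^{D-k}$. Draw a uniform Poisson process of unit vectors $n\in\mathbb R^k$, with three points expected in each cap of radius $r_2$. Obtain $K$ from $K_0$ by imposing $\langle n,y'\rangle\le1-1/(2k)$ for every such $n$.

Let $S$ consist of the targets with $|x'|\le1/2$ whose other coordinates lie in $[-10D+1,10D-1]$. For every outcome, $S\subseteq K$ and $\operatorname{vol}S\ge0.9\cdot2^{-k}\operatorname{vol}K\ge1.8\,\delta\operatorname{vol}K$. Supply the algorithm with $C^+=1/3$ and the negative instance $x+2e_1$.

Fix $x\in S$. With probability $1-e^{-3}>0.95$, some $n$ lies within $r_2$ of the direction of $x'$. Then
$$d(x)\le1-\frac1{2k}-|x'|\Big(1-\frac{r_2^2}2\Big)\le1-|x'|-\frac1{2k^2}.$$
In that case no point outside $K_0$ is an $\epsilon$-IMAC, since such points cost at least $1-|x'|$.

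Fix the algorithm's coins, and consider its $Q$ queries and its output on $K_0$. Each of these points lies in $K_0\setminus K$ with probability at most $12\cdot2^{-k/2}$. If $Q+1\le2^{k/2}/240$, then with probability at least $0.95$ none does. The algorithm then gives the same output on $K$, and this output is either positive or outside $K_0$.

So the algorithm fails with probability at least $0.9$. For some fixed $K$, its average failure probability over $S$ is at least $0.9$. It then fails with probability above $1/3$ on at least 85% of $S$, which is more than a $\delta$ fraction of $K$.

**The bound $\Omega(D)$.** Let $K$ be a unit ball whose center $c$ is uniform in a very large cube, and let $x$ be uniform in $K$. Supply $C^+=d(x)$ and the negative instance $x+3e_1$. Outside an event of arbitrarily small probability, the direction of $x-c$ is uniform given these data. Also $d\le1/2$ except with probability $2^{-D}\le1/16$.

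When $d\le1/2$, expanding $|x+v-c|^2\ge1$ shows that any $\epsilon$-IMAC $x+v$ satisfies
$$\cos\angle(v,x-c)\ge\frac{2-2.21d}{2.2(1-d)}\ge0.8 .$$
A fixed $v$ meets this condition with probability at most $e^{-0.32D}$. Given its data and coins, the algorithm has at most $2^Q$ possible outputs. Its overall success probability is at least $\frac23\cdot\frac{15}{16}$, so $Q=\Omega(D)$. ∎

## Appendix D. Proof of Theorem 7

In this appendix, $C$ and $c$ denote positive constants that depend only on $p$. Put $t=\delta/(64\kappa)$ and $\omega_j=(t/r_j)^q$. Define
$$\Lambda_0=R_0=C/\delta\quad(p<\infty),\qquad\qquad\Lambda_0=C\ln(2D)/\delta,\ \ R_0=1\quad(p=\infty).$$
Let
$$U(z)=\max\{t/d(z),\ \Lambda(z)/\Lambda_0\},\qquad\Omega_u=\{U\le u\}.$$
By Lemmas 2 and 8, we can choose $C$ so that $\Pr[x\in\Omega_{1/8}]\ge1-\delta/4$.

For $y$ in the interior of $K$, the definition of $P_z$ gives $r_e(y)\le r_e(z)(1-\langle b_e(z),y-z\rangle)$. Hence
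$$\omega_e(y)\ge\omega_e(z)\big(1+q\langle b_e(z),y-z\rangle\big).\tag{7}$$
The same argument applies to $t/d$, with a longest vector of $P_z$ in place of $b_e$. So $U$ is convex, and on $\Omega_1$ it has a subgradient $\nabla U(z)\in qP_z$.

Finally, put $R_z(b)=\sum_j\omega_j(z)r_j(z)|b_j|$. For $p=\infty$ this equals $t\|b\|_1$. By (1) and (2),
$$\sum_j\omega_jr_j^2b_j^2\le R_z(b)\le R_0\qquad\text{for }z\in\Omega_1,\ b\in P_z.\tag{8}$$

### D.1 Sparse Noise Is Small in the Gauge

Fix $M\ge1$ and $0<\theta\le1/(10q)$. Put $m=M/\theta$ and $\eta=M\theta$. Consider a Poisson process of *marks* $(s,j,\rho)\in[0,1]\times\{1,\dots,D\}\times\mathbb R$ with intensity $m(\theta t)^q|\rho|^{-q-1}\,ds\,d\rho$. A mark is *admissible at $z$* if
$$\theta\,r_j(z+\rho e_j/2)\le|\rho|\le2\theta\,r_j(z+\rho e_j/2),$$
where $r_j=0$ outside $K$. This condition is unchanged by $(z,\rho)\mapsto(z+\rho e_j,-\rho)$.

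The admissible $\rho>0$ form an interval, whose endpoints $\rho_1$ and $\rho_2$ are given by
$$\frac1{\rho_i}=\max\Big\{\frac{1/(i\theta)+1/2}{r_{e_j}(z)},\ \frac{1/(i\theta)-1/2}{r_{-e_j}(z)}\Big\}.\tag{9}$$
For $\rho<0$, exchange $e_j$ and $-e_j$. Thus $\rho_i=i\theta r_j(1+O(\theta))$, and admissible marks have $\theta r_j/2\le|\rho|\le3\theta r_j$. Their intensity $\nu_j$ therefore satisfies
$$\int_{\pm\rho>0}|\rho|\,d\nu_j\ge cM\omega_jr_j,\qquad\Big|\int\rho\,d\nu_j\Big|\le C\eta\,\omega_jr_j,\qquad\int\rho^2\,d\nu_j\le C\eta\,\omega_jr_j^2.\tag{10}$$

Let $\xi$ be the sum of $\rho e_j$ over the marks admissible at the target $x$.

**Lemma 10.** *If $\eta\le c\,\delta^2/(M^2R_0^3)$, then $\Pr[x\in\Omega_{1/8}\text{ and }h_x(\xi)>2]\le\delta/40$.*

**Proof.** We compare $\xi$ with a walk that never leaves $K$. Let $Y_0=x$ be uniform on $\Omega_1$; this conditioning only increases the probability in question. The walk $Y_s$ jumps by $\rho e_j$ at each mark that is admissible at its current position, unless the jump would leave $\Omega_1$. Its rates are bounded and symmetric, so it is stationary and reversible.

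A jump has gauge at most $3\theta$ at its starting point. By concavity it multiplies $d$ and every $r_e$ by at least $1-3\theta$, so it at most doubles $U$. In particular, no jump from $\Omega_{1/2}$ is suppressed. Let $\tau$ be the first time the walk is outside $\Omega_{1/2}$.

*Step 1: the walk rarely leaves $\Omega_{1/2}$.* Suppose $Y_0\in\Omega_{1/8}$ and $\tau\le1$, and reverse time. Just after its last entry into $\Omega_{1/2}$, the reversed path has $U\ge1/4$. It ends with $U\le1/8$.

Consider the running sum of $\langle\nabla U(z),\rho e_j\rangle$ over the jumps of the reversed path that start at points $z\in\Omega_{1/2}$. By convexity, it falls by at least $1/8$ during this last stretch. The reversed path has the same law as the original one. So by (8) and (10), the drift and the variance rate of this sum are at most $C\eta R_0$. Doob's inequality gives
$$\Pr[Y_0\in\Omega_{1/8},\ \tau\le1]\le C\eta R_0.\tag{11}$$

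*Step 2: linear functions move little.* Condition on $x$ and fix $b\in P_x$. Let $X_s=\langle b,Y_{s\wedge\tau}-x\rangle$. Put $\bar R(b)=R_0$ if $p<\infty$, and $\bar R(b)=t\|b\|_1\le1$ if $p=\infty$.

Before time $\tau$ we have $b/(1-X_s)\in P_{Y_s}$. By (2), (8) and (10), the drift of $X_s$ is at most $C\eta\bar R(b)(1+|X_s|)$ in absolute value. Its variance rate is at most $C\eta\bar R(b)(1+|X_s|)^2$. Gronwall's inequality gives
$$\mathbb EX_s^2\le C\eta\bar R(b)\qquad\text{for }s\le1 .$$

*Step 3: the rooms move little.* On the event $\tau>s$, reversibility makes $Y_0$ and $Y_s$ exchangeable. By (7) and Step 2,
$$\begin{aligned}\mathbb E\Big[\sum_e|\omega_e(Y_s)-\omega_e(x)|;\ \tau>s\Big]&=2\,\mathbb E\Big[\sum_e\big(\omega_e(x)-\omega_e(Y_s)\big)_+;\ \tau>s\Big]\\&\le C\sqrt\eta\ \mathbb E\sum_e\omega_e(x)\sqrt{\bar R(b_e(x))}\ \le\ C\sqrt\eta\,R_0^{3/2}.\end{aligned}\tag{12}$$
The last step uses $\Lambda\le\Lambda_0=R_0$ if $p<\infty$, and the last bound of Lemma 8 if $p=\infty$.

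*Step 4: the walk and $\xi$ use nearly the same marks.* Let $\mathcal D$ be the sum of $|\rho|/r_j(x)$ over the marks up to time $\tau$ that are admissible at exactly one of $x$ and the current position $z$. We claim that feature $j$ adds to $\mathcal D$ at rate at most
$$CM\sum_{e=\pm e_j}|\omega_e(z)-\omega_e(x)|.$$

- Suppose $r_j(z)\le2r_j(x)$. Each such mark adds at most $6\theta$. By (9), $(\theta t/\rho_i)^q$ is a $C$-Lipschitz function of $(\omega_{e_j},\omega_{-e_j})$. So these marks arrive at rate at most $Cm\sum_{e=\pm e_j}|\omega_e(z)-\omega_e(x)|$.
- Suppose $r_j(z)>2r_j(x)$. The product $\omega_jr_j$ is nonincreasing in $r_j$, so all marks admissible at either point add at rate at most $CM\omega_j(x)$. Moreover, $\omega_j(x)\le2(\omega_j(x)-\omega_j(z))$.

This proves the claim, and (12) gives $\mathbb E\mathcal D\le CM\sqrt\eta\,R_0^{3/2}$. If $\tau>1$, then
$$h_x(\xi)\le h_x(Y_1-x)+\mathcal D\le1+\mathcal D .$$
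Markov's inequality and (11) complete the proof. ∎

### D.2 Analysis of One Trial

Put $H=64\ln(4/\delta)/\delta$ and $M=CLH^q$. Choose $\theta$ so that $\eta=c\,\delta^2/(M^2R_0^3)$. By Lemmas 2 and 10 and Markov's inequality, all but a $\delta$ fraction of the targets satisfy
$$x\in\Omega_{1/8},\qquad d(x)\le Ht,\qquad\Pr[h_x(\xi)\le2\mid x]\ge0.9 .$$
Fix such a target.

**A sparse version of the optimum.** Take $a^*\in P_x$ with $\|a^*\|_q=1/d$. Let $v^*_j=d^q\operatorname{sign}(a_j^*)|a^*_j|^{q-1}$ if $r_j\le DLC^-$, and let $v_j^*=0$ otherwise. By (2),
$$\|v^*\|_p\le d,\qquad\langle a^*,v^*\rangle\ge1-1/L,\qquad|v_j^*|\le d^qr_j^{1-q}\le H^q\omega_jr_j .$$

Among the marks admissible at $x$, consider those whose $\rho$ has the sign of $v_j^*$. By (10) and the choice of $M$, we can select each of them independently, with a probability depending on $j$, so that their sum $w$ has mean $Lv^*$. By Poisson thinning, $w'=\xi-w$ is independent of $w$. For each fixed $b\in P_x$, (8) and (10) give
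$$\operatorname{Var}\langle b,w\rangle,\quad\operatorname{Var}\langle b,w'\rangle,\quad|\langle b,\mathbb E\xi\rangle|\ \le\ C\eta R_0\le0.01 .$$

**Its gradient is nearly optimal.** Let $\zeta$ be as in Algorithm 2, so that $h_x(\pm\zeta)\le1$. The vector $a=\nabla h_x(w+\zeta)$ lies in $P_x$ and is independent of $w'$. By Chebyshev's inequality, with probability at least $0.88$,
$$\langle a^*,w\rangle\ge L-2,\qquad\langle a,w'\rangle\ge-L\langle a,v^*\rangle-2,\qquad\langle a,w+w'\rangle\le2 .$$
Since $a$ maximizes $\langle\cdot,w+\zeta\rangle$ over $P_x$, we also have $\langle a,w\rangle\ge\langle a^*,w\rangle-2$. Together these inequalities give $\langle a,v^*\rangle\ge1-8/L$, and so $\|a\|_q\ge(1-8/L)/d$.

Apply Lemma 1 with $s_j=\hat r_j\ge d/2$, $A=D$ and step parameter $c/(D^2L)$. Then $\|\hat a-a\|_q\le1/(Ld)$ with probability at least $0.9$. The direction $v$ of the trial then satisfies
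$$h_x(v)\ge\langle a,v\rangle\ge(1-10/L)/d=(1-\epsilon/10)/d .$$
By (2), the boundary along $v$ lies within the range of the line search, which therefore finds an $\epsilon$-IMAC.

**The algorithm draws $w$ often enough.** The selected marks on feature $j$ have $|\rho|\le3\theta r_j\le\hat r_j$, and their intensity has density at most $Cm\omega_j/(\theta r_j)$. Since $t\le d\le C^-$, we have $\sum_i(t/\hat r_i)^q\le2^q(\Lambda_0+1)$. So the terms drawn by the algorithm have intensity at least $ck\omega_j/(\Lambda_0r_j)$ on $[-\hat r_j,\hat r_j]$.

Take $k=Cm\Lambda_0/\theta$, which depends only on $p$, $D$, $\epsilon$ and $\delta$. The algorithm's intensity then dominates that of the selected marks. We may therefore generate its terms as the selected marks together with an independent Poisson process. That process is empty with probability at least $e^{-k}$.

By Markov's inequality, there are more than $10k$ selected marks with probability at most $0.1$. So a trial succeeds with probability at least $e^{-k}/2$, and some trial succeeds with probability at least $1-e^{-3/2}>2/3$.

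**Query count.** Step 1 uses $O(DL_0+D\log(DL))$ queries. In a trial $h_x(w+\zeta)\le10k+1$, so each trial uses $O(D\log(DkL))$ queries. Finally, $k$ is bounded by a power of $1/(\epsilon\delta)$ if $p<\infty$, and by such a power times $\ln(2D)$ if $p=\infty$. This gives both bounds of Theorem 7. ∎
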